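# How Many Keys Must a Learned Index Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ sorted keys with independent, identically distributed gaps of finite variance, the optimal piecewise linear approximation with error $\varepsilon$ has only $O(n/\varepsilon^2)$ segments. Yet it is computed by reading all $n$ keys. We ask how many of them have to be read. We give a deterministic algorithm that returns the optimal segmentation on every input and, under the same gap assumption, takes $O(n/\varepsilon)$ expected time. If a failure probability $\delta$ is tolerated, the same segmentation is found in expected time proportional to its own size, up to logarithmic factors. Finally, we show that the cost of building an index with $O(n/\varepsilon^2)$ segments is $\Theta\big((n/\varepsilon^2)\min\{\varepsilon,\log(n/\delta)\}\big)$, and that allowing more segments does not reduce it.

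## 1. Introduction

A learned index locates a key in a sorted array by predicting its position and then searching near the prediction (Kraska et al., 2018). In the PGM-index (Ferragina & Vinciguerra, 2020), the predictor is a Piecewise Linear Approximation (PLA) with maximum error $\varepsilon$ and as few segments as possible. Ferragina, Lillo and Vinciguerra (2020) explained why it is small. When the gaps between consecutive keys are independent and identically distributed (iid) with finite variance, the keys form a random walk, and a segment lasts for order $\varepsilon^2$ steps. With pages of $B$ keys and $\varepsilon=B$, the PGM-index therefore matches the query cost of a B⁺-tree in $O(n/B^2)$ space rather than $\Theta(n/B)$.

This comparison leaves out one cost on which the B⁺-tree wins by a factor $B$. A static B⁺-tree over an existing sorted array is built by reading one key per page, whereas the optimal PLA is built by reading every key. The difference looks inevitable, because a single unread key might violate the error bound and move a breakpoint. So we ask: *how many keys must be read to learn the index?*

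**State-of-the-art constructions.** The optimal PLA is computed in $\Theta(n)$ time by the algorithm of O'Rourke (1981). The optimal and greedy fitting algorithms reviewed by Qin et al. (2025) all take linear time. So does the recent index of Chen & Zhang (2026). Assuming a finite third moment, they also show that an optimal segment covers about $3.54\,(\mu\varepsilon/\sigma)^2$ keys, where $\mu$ and $\sigma^2$ are the mean and variance of the gaps.

Faster constructions use sampling. Li et al. (2021) estimate an average loss from a random sample, which does not control the maximum error. Closest to our question, Choi et al. (2024) fit a PLA to a sample while preserving an error bound, and study the resulting trade-offs. In its simplest form, this idea reads every $(\varepsilon/2)$th key and fits the sample with error $\varepsilon/2$. That takes $O(n/\varepsilon)$ time, but on iid gaps it roughly quadruples the number of segments. We know of no sublinear construction of the optimum, no construction with a maximum-error guarantee that reads $o(n/\varepsilon)$ keys, and no lower bound for this problem.

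Outside indexing, the closest result is due to Odlyzko (1995). He showed that finding the maximum of an $m$-step simple random walk with certainty takes $\Theta(\sqrt m)$ probes on average, and that the cost changes when errors are allowed.

**Our contribution.** We answer the question assuming only positive iid gaps with finite, nonzero variance.

- The optimal PLA can be computed with certainty in $O(n/\varepsilon)$ expected time, with no knowledge of the gap distribution (Theorem 1).
- With high probability, it can be computed in time $n/\varepsilon^2$ times logarithmic factors (Theorem 2).
- For a PLA with $O(n/\varepsilon^2)$ segments, we determine the optimal cost up to a constant factor for every failure probability $\delta\le 1/4$, including zero (Theorems 3 and 4).

Two facts drive the algorithms. First, whether a line fits a block of keys depends only on the convex hull of the block, and a random walk spends little time near the boundary of its hull. Second, positive gaps cannot easily hide an excursion between two probes. Any such excursion includes a stretch of unusually small gaps, which is exponentially unlikely even when the gaps have a heavy upper tail.

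## 2. Preliminaries

The keys $x_0<x_1<\dots<x_n$ are stored in an array. A *probe* reads one of them. Time is measured on the real RAM, with unit cost per probe. Throughout, $\varepsilon\ge2$ and $n\ge\varepsilon^2$.

A line $f$ *fits* an interval $I$ of indices if $|f(x_i)-i|\le\varepsilon$ for all $i\in I$. The interval is *feasible* if some line fits it. An *$\varepsilon$-PLA* partitions $[0,n]$ into intervals, called segments. For each segment it stores a fitting line and the first key, which must therefore be probed.

OPT is the segmentation obtained by repeatedly taking the longest feasible prefix. It has the fewest segments, because subintervals of feasible intervals are feasible. Computing OPT means returning its segments with a fitting line for each. Given points sorted by abscissa, O'Rourke's algorithm decides online, in linear total time, whether some line passes within vertical distance $\varepsilon$ of all of them, and finds one if so.

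In the *gap model*, $x_0=0$ and the gaps $G_i=x_i-x_{i-1}$ are positive and iid, with mean $\mu$ and variance $0<\sigma^2<\infty$. In proofs we rescale so that $\mu=1$, continue the gaps beyond $n$, and write $Z_i=x_i-i$. All constants, including those in asymptotic notation, depend only on the gap distribution. The constants $c$ and $C$ may change from line to line.

The MET algorithm of Ferragina et al. (2020), with tolerance $\eta$, gives a segment starting at $a$ the line $f(x)=a+x-x_a$. It starts the next segment at the first $i>a$ with $|Z_i-Z_a|>\eta$. We need a non-asymptotic form of their bound.

**Lemma 1.** *MET with tolerance $\eta>0$ produces at most $2+4\sigma^2n/\eta^2$ segments in expectation. Hence OPT has $O(n/\varepsilon^2)$ segments in expectation.*

*Proof.* Let $q=\lfloor\eta^2/(2\sigma^2)\rfloor$. Whether a segment starts at $a$ depends only on $G_1,\dots,G_a$. Independently of this, Kolmogorov's inequality gives $\max_{a\le i\le a+q}|Z_i-Z_a|\le\eta$ with probability at least $1/2$. Starts with this property are more than $q$ apart, so there are at most $1+n/(q+1)$ of them. □

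We also need a lower bound on the chance that a block is infeasible. In a block of $2m$ gaps, pair the $t$th gap with the $(m+t)$th. Fix $\gamma>0$ such that $p=\Pr(|G_1-G_2|\ge\gamma)>0$. Call the block *typical* if its gaps sum to at most $4m$ and at least $pm/2$ of its pairs differ by $\gamma$ or more. This property depends only on the unordered pairs.

**Lemma 2.** *There are constants $C_0,C_1\ge1$ such that the following holds for $m\ge C_0\varepsilon$. A block of $2m$ gaps is typical with probability at least $15/16$. Conditionally on its unordered pairs, a typical block is infeasible with probability at least $\exp(-C_1(1+\varepsilon^2/m))$.*

*Proof.* The first claim follows from Chebyshev's inequality.

Let $S$ and $S'$ be the sums of the gaps in the two halves. If a line fits the block, the middle point is within vertical distance $2\varepsilon$ of the chord joining the end points. That distance equals $m|S-S'|/(S+S')$. So a typical block is infeasible whenever $S-S'>8\varepsilon$.

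Given the unordered pairs, $S-S'=\sum_t\xi_t|G_t-G_{m+t}|$ with independent uniform signs $\xi_t$. Let $k=1+\lfloor1024\varepsilon^2/(\gamma^2pm)\rfloor$. For $C_0$ large we have $k\le pm/2$. We can then form $k$ disjoint groups of $g\ge pm/(4k)$ pairs, each pair differing by at least $\gamma$.

The signed sum $Y$ of a group is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y\ge\gamma\sqrt g/2)\ge3/32$. The remaining pairs have a nonnegative signed sum with probability at least $1/2$. Hence, with probability at least $\frac12(3/32)^k$,
$$S-S'\ge k\gamma\sqrt g/2\ge(\gamma/4)\sqrt{kpm}>8\varepsilon.\qquad\square$$

## 3. Main Results

Our first algorithm uses the gap model only for its running time.

**Theorem 1.** *There is a deterministic algorithm that, given only the array and $\varepsilon$, computes OPT on every input. It takes $O(n)$ time in the worst case and $O(n/\varepsilon)$ expected time in the gap model.*

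If the algorithm may fail on unlikely inputs, its time drops almost to the size of the output.

**Theorem 2.** *In the gap model, given $\mu$, $\sigma$ and $\delta\in(0,1/4]$, OPT can be computed with probability at least $1-\delta$ in expected time*
$$O\Big(\frac n{\varepsilon^2}\,\log\frac n\delta\,\log^4\varepsilon\Big).$$

The last factor disappears if we only require the number of segments to have the optimal order.

**Theorem 3.** *Under the assumptions of Theorem 2, there is an algorithm that outputs an $\varepsilon$-PLA with probability at least $1-\delta$, produces $O(n/\varepsilon^2)$ segments in expectation, and takes $O((n/\varepsilon^2)\log(n/\delta))$ expected time.*

The lower bound holds for every distribution in the gap model, even if the algorithm knows the distribution and may use any number of segments.

**Theorem 4.** *In the gap model, let $\varepsilon$ be sufficiently large, $n\ge\varepsilon^3$ and $\delta\in[0,1/4]$. Any algorithm, possibly randomised, that outputs an $\varepsilon$-PLA with probability at least $1-\delta$ makes*
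$$\Omega\Big(\frac n{\varepsilon^2}\min\Big\{\varepsilon,\log\frac n\delta\Big\}\Big)$$
*probes in expectation. For $\delta=0$, the minimum is $\varepsilon$.*

Theorems 1, 3 and 4 combine as follows.

**Corollary 1.** *Under the assumptions of Theorem 4, and measured in either expected probes or expected time:*

- *computing OPT with certainty costs $\Theta(n/\varepsilon)$, as does computing any $\varepsilon$-PLA with certainty;*
- *computing an $\varepsilon$-PLA of expected size $O(n/\varepsilon^2)$ with failure probability at most $\delta$ costs $\Theta((n/\varepsilon^2)\min\{\varepsilon,\log(n/\delta)\})$.*

### 3.1. Proof of Theorem 1

We describe the algorithm with two parameters, a number $\theta\in\{0,1\}$ and a function $D\ge0$, so that it also serves for Theorem 2. Put $y_i=x_i-\theta i$. The algorithm is correct provided that
$$y_k\ge y_i-D(h)\qquad\text{whenever }0\le i\le k\le n\text{ and }k-i\le h.\tag{1}$$
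For Theorem 1 we take $\theta=0$ and $D=0$, so that (1) only says that the array is sorted. Define
$$d(h)=\lceil3D(h)+3(1-\theta)h\rceil.$$
Both of our parameter choices satisfy $d(h)^2\ge3h$.

The points $(x_i,i)$ are an invertible affine image of the points $(i,y_i)$, and strips are convex. So a line fits a block if and only if it fits the vertices of the block's convex hull.

**Computing a hull.** Consider a block whose length $m$ is a power of two, and relabel it $[0,m]$. Let $\varphi$ be the lower hull of its points $(i,y_i)$, viewed as a convex function on the real interval $[0,m]$. We find $\varphi$ by branch and bound, in the spirit of Shubert (1972) and Odlyzko (1995).

The procedure keeps a sorted list of *live cells* $[i,i+h)$ whose left endpoints have been probed. It begins by probing $0$ and $m$, with the single cell $[0,m)$. Then, for $h=m,m/2,\dots,2$, it does the following.

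1. Compute the lower hull $H$ of the points indexed by $m$ and by the left endpoints of the live cells.
2. Discard each cell $[i,i+h)$ with $y_i-D(h)>\max\{H(i),H(i+h)\}$.
3. Split each remaining cell by probing its midpoint.

Finally, it performs step 1 once more and returns the vertices of $H$. Since the points are sorted, a round takes time linear in the number of live cells.

The upper hull is found by running the same procedure on the *rotated block* $y'_i=-y_{m-i}$. This block also satisfies (1), and it has the same increments in reverse order.

To bound the number of cells, let $\psi$ be the lower hull of the points $(i,Z_i)$ of the block. For an integer $d\ge1$, call an index $i$ *$d$-exposed* if
$$Z_i\le\psi(w)+d\quad\text{for some real }w\in[0,m]\text{ with }|w-i|\le d^2.$$
Let $N(d)$ be the number of $d$-exposed indices. Every vertex of the lower hull is $1$-exposed.

**Lemma 3.** *If (1) holds, the procedure returns the vertices of $\varphi$, and in round $h$ it splits at most $1+N(d(h))/h$ cells.*

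*Proof.* The cell containing $0$ is never discarded, since $H(0)=y_0$. Thus $H$ is always defined on $[0,m]$, and $H\ge\varphi$. If $k$ lies in a discarded cell, then (1) and the convexity of $H$ give $y_k>H(k)\ge\varphi(k)$. So every vertex $k<m$ of $\varphi$ stays in a live cell. When the cells have length one, this forces $H=\varphi$.

Now fix a round $h$ and write $D=D(h)$. For a vertex $k<m$ of $\varphi$, let $g(k)$ be the left endpoint of its cell, and set $g(m)=m$. By (1), $H(g(k))\le\varphi(k)+D$. Extend $g$ linearly between consecutive vertices. By the convexity of $H$, for all $w\in[0,m]$,
$$H(g(w))\le\varphi(w)+D\qquad\text{and}\qquad w-h\le g(w)\le w.$$
The map $g$ is continuous and fixes $0$ and $m$, so it is onto $[0,m]$.

If the cell $[i,i+h)$ is split, then $y_i-D\le H(t)$ for some $t\in\{i,i+h\}$. Writing $t=g(w)$ gives $y_i\le\varphi(w)+2D$ with $w\in[i,i+2h]$. Suppose that $i>0$. By (1), each of the $h$ indices $k\in(i-h,i]$ satisfies $y_k\le\varphi(w)+3D$, and $0\le w-k\le3h$.

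Since $Z_k=y_k-(1-\theta)k$, it follows that $Z_k\le\psi(w)+d(h)$. So these $h$ indices are $d(h)$-exposed, and different cells give disjoint sets of indices. □

**Few indices are exposed.** The algorithm will choose its blocks adaptively, so we need a tail bound on $N(d)$ and not only its mean. We use a theorem of Goldie (1989), in the form given by Abramson & Pitman (2011, Corollary 3). *Suppose that a walk has $m$ exchangeable increments and that, almost surely, no two distinct nonempty subsets of them have the same average. Then the multiset of horizontal lengths of the faces of its lower hull is distributed as the multiset of cycle lengths of a uniform permutation of $m$ elements.*

**Lemma 4.** *For all integers $m,d\ge1$ and all real $r\ge1$,*
$$\Pr\big(N(d)>Cd^2r^2\big)\le C\,\frac m{d^2}\,e^{-r}.$$

*Proof.* Put $\rho=m/d^2$ and translate so that $Z_0=0$. We may assume $1\le\rho\le e^r$, since otherwise the claim is trivial. For a line $\ell$ with slope $\nu$, call $i\in\{0,\dots,m\}$ a *visit* to $\ell$ if
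$$Z_i\le\ell(i)+|\nu|d^2+2d.$$

*Step 1: reduction to $O(r)$ lines.* Let $Z'_i=Z_i-1+U_1+\dots+U_i$, where the $U_j$ are independent and uniform on $[0,1/m]$. Then $Z-1\le Z'\le Z$, so the lower hull $\psi'$ of $Z'$ satisfies $\psi-1\le\psi'\le\psi$. The increments of $Z'$ are iid with a density, so Goldie's theorem applies.

Deleting the cycle through a given element of a uniform permutation leaves a uniform permutation of, on average, at most half as many elements. So the faces of $\psi'$ other than the $k=\lceil2r\rceil$ longest have expected total length at most $m2^{-k}$. By Markov's inequality, this length is at most $d^2$ except with probability $\rho e^{-r}$.

These short faces form at most $k+1$ intervals. Hence only $O(rd^2)$ indices lie within distance $d^2$ of them. Any other exposed index has its witness $w$ in one of the $k$ longest faces, and so it is a visit to the line through that face. Each such line lies weakly below the walk $Z$.

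It remains to prove the following claim: *except with probability $Ce^{-r}$, every line lying weakly below the walk has $O(rd^2)$ visits.* It suffices to treat slopes $\nu\ge0$. Negative slopes follow by applying that case to $Z_{m-i}-Z_m$, which is again a centred walk with variance $\sigma^2$.

*Step 2: a fixed line.* By the Central Limit Theorem, there is an integer $A\ge1$ such that $T=Ad^2$ satisfies $\Pr(Z_T<-5d)\ge1/3$ for every $d\ge1$.

Fix a line $\ell$ with slope $\nu\ge0$. Call $i$ a *near-visit* if $Z_i\le\ell(i)+\nu d^2+5d$. Let $\tau_1$ be the first near-visit, and let $\tau_{l+1}$ be the first one at or after $\tau_l+T$. If $Z_{\tau_l+T}-Z_{\tau_l}<-5d$, then
$$Z_{\tau_l+T}<\ell(\tau_l)+\nu d^2\le\ell(\tau_l+T),$$
so the walk falls below $\ell$. If $[0,m]$ contains more than $jT$ near-visits, then $\tau_l+T\le m$ for all $l\le j$. By the strong Markov property, the probability that $\ell$ lies below the walk and has more than $jT$ near-visits is at most $(2/3)^j$.

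*Step 3: all lines.* Put $R=de^r$. By Kolmogorov's inequality, $\max_{i\le m}|Z_i|\le R$ except with probability $\sigma^2e^{-r}$. Assume that this bound holds.

Let $\ell$ lie below the walk, with slope $\nu\ge0$ and more than $2d^2$ visits. Choose visits $i$ and $i'$ with $i'-i\ge2d^2$. Then
$$-R\le\ell(i)+\nu d^2+2d\qquad\text{and}\qquad\ell(i)+2\nu d^2\le\ell(i')\le R.$$
These give $\nu d^2\le4R$ and $|\ell(i)|\le7R$, and therefore $|\ell(0)|\le11R\rho$.

Round $\ell(0)$ down to a multiple of $d$, and $\nu$ down to a multiple of $d/m$. The rounded line still lies below the walk. Its values on $[0,m]$ decrease by at most $2d$, and $\nu d^2$ decreases by at most $d$. So every visit to $\ell$ is a near-visit to the rounded line.

The rounded lines belong to a fixed family of size $O((R\rho/d)^2)=O(e^{4r})$. Step 2 with $j=\lceil13r\rceil$ and a union bound prove the claim. □

**Finding a segment.** Suppose that a segment starts at $a<n$. We locate its end by doubling and bisection, as Agarwal et al. (2005) do for curve simplification. Any test that would reach beyond $n$ fails without probing.

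1. For $k=0,1,\dots$, compute the hull of $[a,a+2^k]$ and test its vertices with O'Rourke's algorithm. Let $K\ge1$ be the first $k$ that fails.
2. Set $u=a+2^{K-1}$, and let $V$ be the list of hull vertices of $[a,u]$.
3. For $j=K-2,\dots,0$, compute the hull of $[u,u+2^j]$ and test its vertices together with $V$. If a line fits them, add them to $V$ and increase $u$ by $2^j$.

Assume (1). Before step $j$, the interval $[a,u]$ is feasible, while $[a,u+2^{j+1}]$ is infeasible or reaches beyond $n$. So the final $[a,u]$ is the segment of OPT, and the lines that fit $V$ are exactly those that fit this segment. We continue from $u+1$.

**Running time.** For $0\le j\le k$, cut $[a,a+2^k]$ into $2^{k-j}$ blocks of length $2^j$. Let $N_{k,j}(d)$ be the largest value of $N(d)$ over these blocks and their rotations. Clearly $N_{k,j}(d)\le2^{j+1}$. Lemma 4 and a union bound give $\Pr(N_{k,j}(d)>Cd^2r^2)\le C2^kd^{-2}e^{-r}$. Integrating this tail, and writing $\|X\|_2=(\mathbb EX^2)^{1/2}$, we get
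$$\|N_{k,j}(d)\|_2\le Cd^2\log^2(2+2^k/d^2).\tag{2}$$

With $h$ ranging over powers of two, define
$$W_k=\sum_{j=0}^k\Big[(k+1)N_{k,j}(1)+\sum_{h\le2^j}\Big(1+\frac{N_{k,j}(d(h))}h\Big)\Big].$$
The search computes at most two hulls of each length, all on blocks of the above form with $k=K$, and it makes $O(K)$ feasibility tests. By Lemma 3, it takes $O(W_K)$ time.

Let $K^*\ge K$ be the least $k$ for which $[a,a+2^k]$ is infeasible in the infinite sequence. Since $W_k$ is nondecreasing in $k$, the time is $O(W_{K^*})$. By Lemma 2, consecutive blocks of $2\lceil C_0\varepsilon^2\rceil$ gaps are independently infeasible with probability at least $c>0$. Hence $\Pr(K^*\ge k)\le C\exp(-c2^k/\varepsilon^2)$. With $k_0=\lceil\log_2\varepsilon^2\rceil$, the Cauchy–Schwarz inequality gives
$$\mathbb EW_{K^*}\le\|W_{k_0}\|_2+C\sum_{k>k_0}\|W_k\|_2\,e^{-c2^k/\varepsilon^2}.\tag{3}$$

Whether a segment of OPT starts at $a$ depends only on $G_1,\dots,G_a$, while $W_{K^*}$ depends only on later gaps. Summing over $a$ and using Lemma 1, we obtain
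$$\mathbb E\big[\text{total time}\cdot\mathbf 1\{\text{(1) holds}\}\big]=O(n/\varepsilon^2)\cdot\mathbb EW_{K^*}.\tag{4}$$

Now take $\theta=0$ and $D=0$, so that (1) always holds and $d(h)=3h$. We use (2) for $h\le2^{j/2}$ and the trivial bound for larger $h$:
$$\sum_{h\le2^j}\frac{\|N_{k,j}(3h)\|_2}h\le C\sum_{h\le2^{j/2}}h\log^2\Big(2+\frac{2^k}{h^2}\Big)+\sum_{h>2^{j/2}}\frac{2^{j+1}}h\le C2^{j/2}(k-j+1)^2.$$
The other terms of $W_k$ contribute $O((k+1)^4)$ in total. Thus $\|W_k\|_2=O(2^{k/2})$, and (3) gives $\mathbb EW_{K^*}=O(\varepsilon)$. By (4), the expected time is $O(n/\varepsilon)$.

For the worst-case bound, alternate the steps of this algorithm with those of O'Rourke's linear scan, and stop when either finishes. □

### 3.2. Proof of Theorem 2

Let $v=\mathbb EG_1^2=1+\sigma^2$ and $\Lambda=\ln(n^3/\delta)$. We run the same algorithm with
$$\theta=1,\qquad D(h)=\sqrt{2vh\Lambda}.$$

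We use the standard lower-tail bound for sums of nonnegative variables (see Maurer, 2003). Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbb Ee^{-t(G_1-1)}\le e^{t^2v/2}$ for $t\ge0$. Chernoff's method then gives
$$\Pr\big(Z_k-Z_i<-D(k-i)\big)\le e^{-\Lambda}\qquad(i<k).$$
There are at most $n^2$ such pairs, so (1) fails with probability at most $\delta/n$. When (1) holds, the output is OPT. When it fails, the time is still $O(n)$, which adds $O(1)$ to the expectation.

Now $d(h)^2=O(h\Lambda)$. By (2), each of the $O((k+1)^2)$ terms $N_{k,j}(d(h))/h$ has norm $O(\Lambda(k+1)^2)$. So $\|W_k\|_2=O(\Lambda(k+1)^4)$, and (3) gives $\mathbb EW_{K^*}=O(\Lambda\log^4\varepsilon)$. The theorem follows from (4). □

### 3.3. Proof of Theorem 3

Keep $\theta$, $D$ and $\Lambda$ from Section 3.2. If $D(1)>\varepsilon/8$, then $\Lambda=\Omega(\varepsilon^2)$ and the linear scan already meets the bound. Otherwise, let $h=\Theta(\varepsilon^2/\Lambda)$ be the largest integer with $D(h)\le\varepsilon/8$.

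Probe every $h$th key and the last key. Call a cell $[i,j]$ between consecutive probes *calm* if $Z_j-Z_i\le\varepsilon/8$. Recursively bisect every cell that is not calm and has length greater than one. Finally, run MET with tolerance $\varepsilon/2$, looking only at the probed keys.

*Correctness.* Assume (1). An unprobed index $k$ lies inside a calm cell $[i,j]$, so
$$Z_i-\varepsilon/8\le Z_k\le Z_j+\varepsilon/8\le Z_i+\varepsilon/4.$$
The indices $i$ and $k$ belong to the same segment. If that segment starts at $a$, the error at $k$ is $|Z_k-Z_a|\le\varepsilon/2+\varepsilon/4$.

*Time.* There are $O(n\Lambda/\varepsilon^2)$ initial cells. By Chebyshev's inequality, a fixed cell of length $l$ fails to be calm with probability at most $64\sigma^2l/\varepsilon^2$. The possible cells at each depth of the recursion have total length at most $n$, and there are $O(\log n)=O(\Lambda)$ depths. So the expected number of bisections is $O(n\Lambda/\varepsilon^2)$.

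*Size.* Consecutive segment starts $a<a'$ satisfy $|Z_{a'}-Z_a|>\varepsilon/2$. Hence $(a,a']$ contains a segment start of MET run on all the keys with tolerance $\varepsilon/4$. By Lemma 1, the expected number of those starts is $O(n/\varepsilon^2)$. □

### 3.4. Proof of Theorem 4

Let $\lambda=\min\{\varepsilon,\ln(n/\delta)\}$, $A=\max\{C_0,6C_1\}$ and $m=\lceil A\varepsilon^2/\lambda\rceil$. Then $m\ge C_0\varepsilon$. Choose $q=\lfloor(n+1)/(2m+1)\rfloor$ disjoint blocks of $2m+1$ consecutive keys. For $\varepsilon$ large and $n\ge\varepsilon^3$,
$$q\ge\frac{n\lambda}{12A\varepsilon^2}\ge\frac{n^{1/3}}{12A}.$$
We show that the expected number of probes is at least $q/16$. Suppose that it is smaller.

Condition on the algorithm's random bits, on the gaps outside the blocks, and on the unordered pairs in every block. What remains random is the order within each pair, and these orders are independent. The orders in one block affect no key outside it, because the sum of its gaps is fixed.

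Next, condition on the whole sequence of probes and answers. Whether a given sequence occurs depends only on the blocks that it touches. So the untouched blocks remain independent and keep their distributions. By Lemma 2, each typical untouched block is infeasible with probability at least
$$\pi=e^{-C_1-\lambda/6}>0.$$
No segment starts in an untouched block, so the block lies inside a single segment. If it is infeasible, the output is wrong.

By Markov's inequality, the algorithm makes $q/4$ or more probes with probability at most $1/4$. Likewise, $q/4$ or more blocks are atypical with probability at most $1/4$. So, with probability at least $1/2$, at least $q/2$ blocks are both typical and untouched. It follows that
$$\delta\ge\tfrac12\big(1-e^{-\pi q/2}\big).$$

For $\delta=0$ this is a contradiction. For $0<\delta\le1/4$, we have $\pi\ge e^{-C_1}(\delta/n)^{1/6}$. Hence $\pi q/2\ge c(\delta n)^{1/6}\ge4\delta$ once $\varepsilon$, and so $n$, is large. Then $\delta\ge\frac12(1-e^{-4\delta})>\delta$, again a contradiction. □

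If breakpoints may be arbitrary reals rather than probed keys, the same proof bounds the number of probes plus the number of segments, and hence the time. One also excludes the blocks whose key range contains a breakpoint.

## 4. Some Implications

Theorem 1 removes the construction-time advantage of the B⁺-tree without adding a single segment to the learned index.

**Corollary 2.** *In the gap model, let $B\ge2$ and $n\ge B^2$. The PGM-index with $\varepsilon=B$ can be built over the sorted array with certainty in $O(n/B)$ expected time. Given $\mu$ and $\sigma$, it can be built with failure probability at most $\delta\in(0,1/4]$ in $O((n/B^2)\log(n/\delta)\log^4B)$ expected time.*

*Proof.* The bottom level is OPT. Each higher level is built by a linear scan of the first keys of the segments in the level below. The level sizes decrease geometrically, so by Lemma 1 the higher levels cost $O(n/B^2)$ in expectation. □

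When $B$ is much larger than the logarithmic factors, the second construction never fetches most pages of the array. A failure need not cause a wrong answer: a query can check the two ends of its search window and widen the window if necessary.

The algorithm of Theorem 1 is invariant under translation and rescaling of the keys. Its bound therefore also holds for sorted uniform samples, whose spacings are rescaled exponential gaps.

Section 3.1 also shows that the whole convex hull of an $m$-step walk in the gap model can be found with certainty in $O(\sqrt m)$ expected time. (For general $m$, split the walk according to the binary expansion of $m$.) This extends the order of Odlyzko's upper bound from the maximum to the hull, and from bounded steps to positive steps of finite variance. His lower bound shows that this order is optimal for gaps uniform on $\{1,3\}$.

Finally, some assumption on the input is needed for any sublinear bound.

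**Proposition 1.** *For integer $\varepsilon$ and $n\ge8\varepsilon$, an algorithm that computes OPT with probability at least $2/3$ on every input makes $\Omega(n)$ expected probes on some input.*

*Proof.* Let $x_i=i+r_i$, where $r_0=-\varepsilon$, $r_i=\varepsilon$ for $1\le i\le n-4\varepsilon$, and $r_i$ then decreases in steps of $1/2$ to $r_n=-\varepsilon$. The line $f(x)=x$ fits all these keys.

Now increase any one key $x_i$ with $1\le i\le n-4\varepsilon$ by $1/4$. The array stays sorted, but the new point is at vertical distance $2\varepsilon+1/4$ from the chord joining the end points. So one segment no longer suffices. To distinguish the two inputs, the algorithm must probe $i$ with probability at least $1/3$ on the original one. Summing over $i$ proves the claim. □

## 5. Conclusions

The random-walk structure that makes a learned index small also lets it be built from a small fraction of the keys. With certainty, order $n/\varepsilon$ probes are necessary for any $\varepsilon$-PLA and sufficient for the optimal one. With a small probability of failure, the cost falls to within logarithmic factors of the index size. These results are asymptotic: we have not optimised the constants or run experiments.

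Two questions remain open. First, Theorems 2 and 4 leave a gap of at most $\log^4\varepsilon$ for computing OPT exactly when failures are allowed. Second, our constants depend on the gap distribution. It would be interesting to know whether a bound close to $n/\varepsilon$ holds uniformly over all iid gaps, including those of infinite variance.

## References

Abramson, J. and Pitman, J. Concave majorants of random walks and related Poisson processes. *Combinatorics, Probability and Computing*, 20(5), 2011. Numbering as in arXiv:1011.3262.

Agarwal, P. K., Har-Peled, S., Mustafa, N. H., and Wang, Y. Near-linear time approximation algorithms for curve simplification. *Algorithmica*, 42, 2005.

Chen, Y. and Zhang, Y. The anatomy of piecewise-linear learned indexes. arXiv:2611.32049, 2026.

Choi, M., Yoo, S., and Choi, J. Can learned indexes be built efficiently? A deep dive into sampling trade-offs. In *Proc. SIGMOD*, 2024. doi:10.1145/3654919.

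Ferragina, P. and Vinciguerra, G. The PGM-index: a fully-dynamic compressed learned index with provable worst-case bounds. *PVLDB*, 13(8), 2020.

Ferragina, P., Lillo, F., and Vinciguerra, G. Why are learned indexes so effective? In *Proc. ICML*, PMLR 119, 2020.

Goldie, C. M. Records, permutations and greatest convex minorants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 106, 1989.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, 2018.

Li, Y., Chen, D., Ding, B., Zeng, K., and Zhou, J. A pluggable learned index method via sampling and gap insertion. arXiv:2101.00808, 2021.

Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics*, 4(1), 2003.

Odlyzko, A. M. Search for the maximum of a random walk. *Random Structures & Algorithms*, 6, 1995.

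O'Rourke, J. An on-line algorithm for fitting straight lines between data ranges. *Communications of the ACM*, 24(9), 1981.

Qin, J., Zhu, X., Liu, Q., et al. Piecewise linear approximation in learned index structures: theoretical and empirical analysis. arXiv:2506.20139, 2025.

Shubert, B. O. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis*, 9(3), 1972.
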